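# Exit Times of Exact Gradient Descent Trajectories Around Saddle Points, to Within One Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how long gradient descent stays in a ball of radius $\epsilon$ around a nondegenerate saddle point. Dixit, Gürbüzbalaban and Bajwa bounded this time from above for approximate trajectories of analytic functions. Their bound needs a large enough initial unstable projection, and a radius that shrinks with the dimension and with the gaps between Hessian eigenvalues. We treat exact trajectories and all initial points. Suppose the Hessian is $M$-Lipschitz, its eigenvalues at the saddle have moduli in $[\beta,L]$, the step size is $\alpha\le 1/L$, and $\epsilon\le c\beta/M$. We construct a norm-preserving change of the initial point, within $O(M\epsilon/\beta)$ of the identity in Lipschitz norm, after which the exit time equals that of the quadratic model up to $\lceil CM\epsilon/(\alpha\beta^2)\rceil$ iterations. The error is at most one iteration once $\epsilon\le\alpha\beta^2/(CM)$. The constants $c,C$ are absolute, and we assume no analyticity, eigenvalue separation or non-resonance. The radius and the size of the correction are optimal up to constant factors. We also show that, up to the same error, the quadratic model is the slowest saddle to escape from a random start in a ball.

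**Keywords:** Exit time; gradient descent; invariant manifolds; non-convex optimization; strict saddle points.

## 1. Introduction

Gradient descent almost never converges to a strict saddle point, but it can spend a long time near one. For a quadratic function this time is explicit: each eigencomponent of the iterate evolves geometrically, and one reads off when the norm first exceeds $\epsilon$. For a general function that calculation can be badly wrong, because a small nonlinear term may feed a direction that then grows quickly.

Dixit, Gürbüzbalaban and Bajwa [1] asked which points on the boundary of the ball lead to a *linear* exit time, meaning $O(\log(1/\epsilon))$ iterations. We answer the finer question of what the exit time is, for every starting point. It is the exit time of the quadratic model from a slightly different point, and the map between the two points is almost an isometry.

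### 1.1 Relation to prior work

The main theorem of [1] concerns locally analytic Morse functions on $\mathbb R^n$, the step size $1/L$, and radii of order at most $\delta/(Mn^2)$. Here $\delta$ is the gap between groups of Hessian eigenvalues. It gives an approximate upper bound of order $\log(\delta/(\epsilon n))$ on the exit time of first-order approximations of trajectories, provided the unstable projection exceeds an unspecified threshold. A preliminary argument in [1, Section 3.2] also bounds exact trajectories from above, when there is one unstable direction and the initial component along it is at least of order $M\epsilon^2/\beta$.

The sequel [2] supplies a sufficient threshold and controls the approximation error over logarithmic times. It also proves that the distance to the saddle first decreases and then increases. The paper [3] gives upper bounds for momentum methods on functions with Lipschitz Hessian, for initial points in a cone around the unstable subspace. None of these works determines the exit time of an arbitrary trajectory.

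Almost sure avoidance of saddles is proved in [4] and, for varying steps, in [5]. Escape from quadratic saddles is analyzed in [6]. The coupling argument of [7] shows that the slowly escaping points form a set that is thin in one direction. Exit times under small noise go back to [8].

In dynamical systems, the Hartman–Grobman theorem conjugates a hyperbolic local diffeomorphism to its linear part. For smooth maps the conjugacy can be made differentiable at the fixed point [11], but it need not be $C^1$ even for analytic maps [9]. The $C^1$ linearization theorems [10, 12, 13] restrict the spectrum. Our change of variables is not a conjugacy. We allow a small relative error along trajectories, and in return obtain a near-isometry for every spectrum, with absolute constants.

Several of our tools are classical:

- invariant cones and the Lyapunov–Perron formula;
- pseudo-stable manifolds [14];
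- the treatment of one spectral band at a time [10, 12];
- Levinson's method for summable perturbations of linear systems [15];
- Anderson's inequality [16].

The new part is their combination with weighted estimates that add up the errors of all bands without loss, together with the resulting exit time theorems.

### 1.2 Our contributions

First, we construct one near-isometry $\Phi$ of the ball such that every exact trajectory follows the quadratic trajectory from $\Phi(u_0)$ until it exits, however long that takes (Theorem 1).

Second, we show that the two exit times agree up to $\lceil CM\epsilon/(\alpha\beta^2)\rceil$ iterations (Theorem 2). This yields a necessary and sufficient condition for linear exit time (Corollary 1).

Third, we compare the laws of the two exit times under random initialization, and obtain a tail bound that uses all unstable eigenvalues (Theorem 3).

| | Main theorem of [1] | This work |
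|---|---|---|
| Trajectories | first-order approximations | exact |
| Regularity | locally analytic | Lipschitz Hessian |
| Step size | $1/L$ | any $\alpha\le1/L$ |
| Radius | $O(\delta/(Mn^2))$ | $c\beta/M$, optimal order |
| Initial points | large unstable projection | all |
| Conclusion | approximate upper bound | two-sided; error at most $1$ for small $\epsilon$ |
| Constants involve $n,\delta$ | yes | no |

### 1.3 Notation

Norms are Euclidean or operator norms, and $\mathrm{Lip}$ denotes the Lipschitz constant. We write $\bar B_r$ for the closed ball of radius $r$ about the origin. The letter $C$ denotes an absolute constant that may change from line to line. Subscripted constants $c_0,C_0,C_1$ are absolute and fixed. We set $\inf\emptyset=\infty$.

## 2. Problem formulation

Let $x^*$ be a critical point of $f:\mathbb R^n\to\mathbb R$. Consider $x_{k+1}=x_k-\alpha\nabla f(x_k)$, and put
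$$u_k=x_k-x^*,\qquad H=\nabla^2f(x^*),\qquad A=I-\alpha H .$$
For $u_0,v\in\bar B_\epsilon$ define
$$K_{\rm exit}(u_0)=\inf\{k\ge1:\|u_k\|>\epsilon\},\qquad K_{\rm quad}(v)=\inf\{k\ge1:\|A^kv\|>\epsilon\}.$$
The setting of [1] is $\|u_0\|=\epsilon$. The function $K_{\rm quad}$ is explicit. If $H$ has eigenvalues $\lambda_i$, and $v$ has coordinates $v^{(i)}$ in an orthonormal eigenbasis, then $\|A^kv\|^2=\sum_i(1-\alpha\lambda_i)^{2k}(v^{(i)})^2$. Our aim is to express $K_{\rm exit}$ through $K_{\rm quad}$.

### 2.1 Assumptions

- **A1.** The function $f$ is $C^2$ near $x^*+\bar B_{2\epsilon}$, and its Hessian is $M$-Lipschitz on that ball, with $M>0$.
- **A2.** All eigenvalues of $H$ satisfy $0<\beta\le|\lambda_i|\le L$, and at least one is negative.
- **A3.** The step size satisfies $0<\alpha\le1/L$.
- **A4.** The radius satisfies $\epsilon\le c_0\beta/M$, where $c_0>0$ is a sufficiently small absolute constant.

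These assumptions are in force in every lemma and theorem. The proofs decrease $c_0$ finitely many times. We write
$$\gamma=\alpha\beta\in(0,1],\qquad \eta=M\epsilon/\beta\le c_0 .$$
The matrix $A$ is symmetric, with spectrum in $[0,1-\gamma]\cup[1+\gamma,2]$. It may be singular, and its negative powers are applied only on the unstable subspace.

## 3. Gradient trajectories and their quadratic models around a strict saddle point

### 3.1 Warm-up: Why the initial point must be corrected

Take $\alpha=1/L$ and
$$f(x,y,z)=\tfrac12(\beta x^2-\beta y^2-Lz^2)-\tfrac M4y^2z,\qquad u_0=\big(\tfrac{\sqrt3}2\epsilon,\tfrac12\epsilon,0\big).$$
We have $\|A^ku_0\|^2\le\epsilon^2(\frac34e^{-2\gamma k}+\frac14e^{2\gamma k})\le\epsilon^2$ as long as $e^{2\gamma k}\le3$. Hence $K_{\rm quad}(u_0)>L/(2\beta)$.

The true iteration has $z_{k+1}=2z_k+\frac M{4L}y_k^2$. So $z_k\ge2^{k-5}M\epsilon^2/L$ for $k\ge1$, and
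$$K_{\rm exit}(u_0)\le6+\log_2\frac L{M\epsilon}.$$
For $\epsilon$ of order $\beta^2/(LM)$, the true time is at most logarithmic in $L/\beta$, while the uncorrected model predicts a time at least linear in $L/\beta$. The stable manifold here is the $x$-axis, so it is already flat. One must also correct the interaction between slow and fast unstable directions.

### 3.2 An informal statement of the main result

**Informal main result.** *After a near-isometric change of the initial point, gradient descent leaves a small ball around a nondegenerate saddle at the same iteration as on the quadratic model, give or take one.*

The force of this statement lies in the word *near-isometric*. The sets $\{K_{\rm exit}>k\}$ become exponentially thin, at different rates in different directions. A single map that barely changes distances straightens all of them at once.

### 3.3 Brief overview of results and proof sketch

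1. The nonlinear perturbation is summable along any pair of trajectories (Lemma 1).
2. We cut the unstable spectrum into narrow bands and introduce weights that measure the distance between bands (Lemma 2).
3. Summability yields a nested family of invariant graphs, even where the spectrum has no gap (Lemma 3).
4. These graphs split a trajectory into a stable part and almost orthogonal pieces, one for each band (Lemma 4).
5. After a linear correction, each piece evolves almost as under $A$ (Lemma 5 and Theorem 1).
6. A growth inequality turns closeness of trajectories into closeness of exit times, including for trajectories that graze the sphere (Theorem 2).

### 3.4 Analysis of exact gradient trajectories using nested invariant graphs

In the lemmas and appendices we measure lengths in units of $\epsilon$. The theorems are stated in the original units. Put
$$g(u)=-\alpha\big(\epsilon^{-1}\nabla f(x^*+\epsilon u)-Hu\big)\quad(\|u\|\le2),\qquad g(u)=g(2u/\|u\|)\quad(\|u\|>2),$$
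and $G(u)=Au+g(u)$. The map $G$ is gradient descent on $\bar B_2$, so this extension does not affect $K_{\rm exit}$. From now on a *trajectory* is an orbit of $G$.

The function $g$ is bounded and $g(0)=0$. With $\ell(r)=\min\{r,2,8/r\}$, it satisfies
$$\|g(x)-g(x')\|\le\gamma\eta\,\ell(\max\{\|x\|,\|x'\|\})\,\|x-x'\|.\tag{1}$$
For $\|w\|\le3/2$ and all $x,x'$, it also satisfies
$$\|g(x)-g(x')-Dg(w)(x-x')\|\le7\gamma\eta\max\{\|x-w\|,\|x'-w\|\}\,\|x-x'\|.\tag{2}$$

Let $h=\gamma/6$ and $N=\lceil h^{-1}\log2\rceil$, so that $Nh\le1$. Let $P_0$ be the orthogonal projector onto the stable subspace. For $1\le p\le N$, let $P_p$ be the spectral projector of $A$ for the band $(e^{(p-1)h},e^{ph}]$. Some of these may be zero. Write $P_{\le p}=\sum_{q\le p}P_q$ and $P_{>p}=I-P_{\le p}$. Thus $P_{>0}$ projects onto the unstable subspace.

**Lemma 1.** *Let $z_k=u_k-u_k'$ be the difference of two trajectories, and let $\Delta_k=g(u_k)-g(u'_k)$.*

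*(a) If $\|P_{>0}z_k\|\ge\|P_0z_k\|$, the same holds at time $k+1$, and $\|P_{>0}z_{k+1}\|\ge e^{2h}\|P_{>0}z_k\|$.*

*(b) If $\|P_{>0}z_k\|\le\|P_0z_k\|$, then $\|P_0z_{k+1}\|\le e^{-2h}\|P_0z_k\|$.*

*(c) There are numbers $0\le a_k\le2\gamma\eta$ with $\|\Delta_k\|\le a_k\|z_k\|$ and $\sum_{k\ge0}a_k\le C\eta$.*

There are about $1/\gamma$ bands, and adding their errors by the triangle inequality would cost a power of $1/\gamma$. To avoid this, define
$$\Lambda_p=\sum_{q=0}^N(1+|p-q|)^{3/4}P_q,\qquad \kappa_l=1+(h(l+1))^{-3/4}\quad(l\ge0).$$

**Lemma 2.** *(a) For all vectors $x,x_0,\dots,x_N$,*
$$\sum_p\|\Lambda_p^{-1}x\|^2\le5\|x\|^2,\qquad\Big\|\sum_px_p\Big\|^2\le5\sum_p\|\Lambda_px_p\|^2 .$$
*(b) For $l\ge0$ we have $\|A^lP_{\le p}\|\le e^{phl}$ and $\|A^{-l}P_{>p}\|\le e^{-phl}$. Moreover,*
$$\|\Lambda_pA^lP_{\le p}\|\le C\kappa_le^{phl},\qquad\|\Lambda_pA^{-l}P_{>p}\|\le C\kappa_le^{-phl}.$$
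*(c) The numbers of Lemma 1(c) satisfy $\sum_j\kappa_{|j-m|}a_j\le C\eta$ for every integer $m$.*

Inequalities (1) and (2) and both lemmas are proved in Appendix A. Next we sort trajectories by how fast they grow. For $0\le p\le N$, let
$$W_p=\Big\{u:\ \sup_k\|P_{>p}G^k(u)\|<\infty\Big\}.$$
Clearly $0\in W_0\subset W_1\subset\dots\subset W_N=\mathbb R^n$ and $G(W_p)\subset W_p$.

**Lemma 3.** *For each $u$ there is exactly one $\pi_p(u)\in W_p$ with $P_{\le p}\pi_p(u)=P_{\le p}u$. If $z$ is the difference of two points of $W_p$, then*
$$\|P_{>p}z\|\le C\eta\|\Lambda_p^{-1}P_{\le p}z\|,\qquad\|\Lambda_pP_{>p}z\|\le C\eta\|P_{\le p}z\|.\tag{3}$$

For an initial point $u$, set
$$u_k^p=G^k(\pi_p(u)),\qquad w_k=u_k^0,\qquad d_k^p=u_k^p-u_k^{p-1},\qquad Y_k^2=\sum_{p=1}^N\|P_pd_k^p\|^2 .$$
Then $u_k=u_k^N=w_k+\sum_{p\ge1}d_k^p$. The trajectory $w_k$ depends only on $s=P_0u$. By (3), the invariance of $W_0$, and Lemma 1(b),
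$$\|w_k(s)-w_k(s')\|\le\sqrt2\,e^{-2hk}\|s-s'\|,\qquad w_k(0)=0.\tag{4}$$

**Lemma 4.** *For $1\le p\le N$ and $0\le j\le k$,*
$$\|d_j^p\|\le2e^{-(p-1)h(k-j)}\|d_k^p\|,\qquad\|d_k^p\|\le2\|P_pd_k^p\|,\tag{5}$$
$$\Big\|u_k^p-w_k-\sum_{q=1}^pP_qd_k^q\Big\|\le C\eta Y_k.\tag{6}$$
*In particular, $\|u_k^p-w_k\|\le2Y_k$ and $Y_k\le2\|u_k-w_k\|$.*

It remains to account for the mixing inside one band that occurs while $w_k$ is still far from the saddle.

**Lemma 5.** *For $p\ge1$ and every stable vector $s$ with $\|s\|\le1$, there are matrices $R_k=R_k^p(s)$, $k\ge0$, such that*
$$R_k=P_pR_k,\qquad R_{k+1}\big(A+Dg(w_k)\big)=AR_k,\qquad R_0P_{>p}=0,\qquad\|R_k-P_p\|\le C\eta .$$
*Each $R_k$ is $C\eta$-Lipschitz in $s$.*

Lemmas 3–5 are proved in Appendix B. We can now define the change of variables. For $u\in\bar B_1$ and $s=P_0u$, put
$$\xi_p(u)=P_p\big(u-\pi_{p-1}(u)\big),\qquad T_p(s)=R_0^p(s)P_p,$$
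$$\Psi(u)=s+\sum_{p=1}^NT_p(s)\xi_p(u),\qquad\Phi(u)=\frac{\|u\|}{\|\Psi(u)\|}\Psi(u),\qquad\Phi(0)=0.\tag{7}$$
Thus each band is measured from the graph of all slower trajectories. In the original units, $\Phi$ stands for $u\mapsto\epsilon\Phi(u/\epsilon)$.

**Theorem 1.** *The map $\Phi$ is a bijection of $\bar B_\epsilon$, with*
$$\|\Phi(u)\|=\|u\|,\qquad\mathrm{Lip}(\Phi-\mathrm{id})\le C\,\frac{M\epsilon}\beta .$$
*For every $u_0\in\bar B_\epsilon$ and every integer $0\le k\le K_{\rm exit}(u_0)$,*
$$\|u_k-A^k\Phi(u_0)\|\le C\,\frac{M\epsilon}\beta\,\big(\|u_0\|+\|u_k\|\big).\tag{8}$$

The proof is in Appendix C. The error in (8) does not accumulate with $k$, whereas the approximation in [1] requires $k\epsilon\ll1$.

**Theorem 2 (Main result).** *There is an absolute constant $C_0$ with the following property. Let*
$$J=\Big\lceil C_0\,\frac{M\epsilon}{\alpha\beta^2}\Big\rceil .$$
*For every $u_0\in\bar B_\epsilon$, either $K_{\rm exit}(u_0)$ and $K_{\rm quad}(\Phi(u_0))$ are both infinite, or both are finite and*
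$$\big|K_{\rm exit}(u_0)-K_{\rm quad}(\Phi(u_0))\big|\le J .$$
*In particular, they differ by at most one when $\epsilon\le\alpha\beta^2/(C_0M)$.*

The proof is in Appendix D.

The map $\Psi$ is triangular: its $p$th block depends only on $P_{\le p}u$. This gives a comparison of laws in which the dimension plays no role.

**Theorem 3.** *Let $y$ be uniform on $\bar B_\rho$, where $0<\rho\le\epsilon/2$, and let $\|\bar u\|\le\epsilon-\rho$. For $C_0$ large enough and every $k\ge0$,*
$$\mathbb P\big(K_{\rm exit}(\bar u+y)>k+J\big)\le\mathbb P\big(K_{\rm quad}(y)>k\big).\tag{9}$$
*Moreover, if $\lambda_1,\dots,\lambda_m$ are any $m\ge1$ of the negative eigenvalues of $H$, counted with multiplicity, then*
$$\mathbb P\big(K_{\rm exit}(\bar u+y)>k\big)\le\prod_{i=1}^m\frac{4\epsilon\sqrt{n/m}}{\rho\,(1+\alpha|\lambda_i|)^k}.\tag{10}$$

The proof is in Appendix E. By (9), a quadratic function with a centered initialization is the worst case, up to $J$ iterations.

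The case $m=1$ of (10) is of the type proved in [7], where degenerate saddles are also allowed. The product of all unstable multipliers is the rate familiar from the volume lemma of Bowen and Ruelle [17]. When a fixed fraction of the eigenvalues is negative and $\rho=\epsilon/2$, (10) gives an expected exit time $O(1/\gamma)$, with no factor $\log n$.

### 3.5 Comparison with the earlier exit time bound

For $\lambda\ge\beta$, let $\Pi_\lambda$ project onto the eigenvectors of $H$ with eigenvalue at most $-\lambda$. Put $\theta_\lambda=\|\Pi_\lambda\Phi(u_0)\|/\epsilon$.

**Corollary 1.** *We have $\big|\theta_\lambda-\|\Pi_\lambda u_0\|/\epsilon\big|\le C\eta$. With the convention $\log(1/0)=\infty$, for every $\lambda\ge\beta$,*
$$\frac{\log(\sqrt\gamma/\theta_\beta)}{\log(1+\alpha L)}-J\le K_{\rm exit}(u_0)\le\frac{\log(1/\theta_\lambda)}{\log(1+\alpha\lambda)}+J+1 .$$
*Hence, for fixed $f$ and $\alpha$ and as $\epsilon\to0$, the exit time is $O(\log(1/\epsilon))$ if and only if $\theta_\beta\ge\epsilon^{O(1)}$.*

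*Proof.* The first claim follows from Theorem 1. For $k\ge1$,
$$(1+\alpha\lambda)^{2k}\theta_\lambda^2\le\|A^k\Phi(u_0)\|^2/\epsilon^2\le1-\gamma+(1+\alpha L)^{2k}\theta_\beta^2 .$$
This bounds $K_{\rm quad}(\Phi(u_0))$ on both sides, and Theorem 2 applies. ∎

In particular, a squared relative unstable projection above $((1+\gamma)^{-k}+C\eta)^2$ forces exit by time $k+J$. This makes the threshold of [1] explicit for any target time greater than $J$. The lower bound of order $\epsilon n/\delta$ that [1] imposes on the squared projection is not needed for exact trajectories to exit in linear time.

## 4. Examples showing sharpness

**The radius.** Let $f=\frac\beta2(x^2-y^2)+\frac M6y^3$ and $L=\beta$. The point $(0,2\beta/M)$ is an attracting local minimum. If $\epsilon>2\beta/M$, an open set of initial points never exits. For the quadratic model, the points that never exit form a segment. No homeomorphism of the ball matches these two sets, so A4 is optimal up to the value of $c_0$.

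**The size of the correction.** Let $f=\frac\beta2(x^2-y^2)-\frac M4x^2y$, with $\alpha=1/\beta$ and $\eta\le1$. Then $y_{k+1}=2y_k+\frac M{4\beta}x_k^2$. A trajectory that never exits must have $y_1\le0$, that is, $y_0\le-Mx_0^2/(8\beta)$. On the sphere of radius $\epsilon$ this forces $|y_0|\ge\eta\epsilon/16$.

Any norm-preserving bijection satisfying Theorem 2 sends such a point to $(\epsilon,0)$. Therefore $\mathrm{Lip}(\Phi-\mathrm{id})\ge\eta/16$, which matches Theorem 1.

**Nondegeneracy.** Let $f=-\frac12(\beta+\frac M2x)y^2$, whose Hessian at the origin is singular. Start at $(\epsilon/2,y)$ with $y>0$ small. The coordinate $x_k$ is nondecreasing, so
$$K_{\rm exit}\le1+\frac{\log(\epsilon/y)}{\log(1+\gamma+\gamma\eta/4)} .$$
A Lipschitz, norm-preserving map with bounded exit time error must send the fixed point $(\epsilon/2,0)$ to the $x$-axis. The image of $(\epsilon/2,y)$ then has quadratic exit time at least $\log(\epsilon/y)/\log(1+\gamma)-O(1)$ as $y\to0$. The difference is unbounded, so Theorem 2 fails if zero eigenvalues are allowed.

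## 5. Conclusion

Near a nondegenerate saddle, the exit time of gradient descent is the exit time of the quadratic model in nearly isometric coordinates. This holds for all initial points, on a ball of the optimal order of size, and with an error of one iteration when $\epsilon\le\alpha\beta^2/(C_0M)$. The coordinates are defined by fixed-point equations, and we have not computed the absolute constants. We do not know whether an error of one iteration is attainable on the whole range $\epsilon\le c_0\beta/M$.

## Appendices

## A. Proofs of (1), (2) and Lemmas 1–2 (Basic estimates)

### A.1 Inequalities (1) and (2)

On $\bar B_2$, the derivative $Dg$ is $\gamma\eta$-Lipschitz and vanishes at $0$. This gives (1) when both points lie in $\bar B_2$.

Otherwise let $r=\|x\|>2$, $\|x'\|\le r$ and $r'=\max\{\|x'\|,2\}$. The projections of $x$ and $x'$ onto $\bar B_2$ differ by
$$\tfrac2r(x-x')+2x'\big(\tfrac1r-\tfrac1{r'}\big).$$
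This vector has norm at most $\frac4r\|x-x'\|$. Its norm is also at most $\|x-x'\|$, since projection onto a convex set is nonexpansive. As $g$ is $2\gamma\eta$-Lipschitz on $\bar B_2$, (1) follows.

If the maximum in (2) is at most $1/2$, all three points lie in $\bar B_2$, and we integrate $Dg-Dg(w)$ along the segment from $x'$ to $x$. Otherwise we bound the left side by $(2+\frac32)\gamma\eta\|x-x'\|$. ∎

### A.2 Proof of Lemma 1

Put $|z|_*=\max\{\|P_0z\|,\|P_{>0}z\|\}$. We have $z_{k+1}=Az_k+\Delta_k$, and (1) gives $\|\Delta_k\|\le2\sqrt2\gamma\eta|z_k|_*\le\frac\gamma2|z_k|_*$. Hence
$$\|P_{>0}z_{k+1}\|\ge(1+\gamma)\|P_{>0}z_k\|-\tfrac\gamma2|z_k|_*,\qquad\|P_0z_{k+1}\|\le(1-\gamma)\|P_0z_k\|+\tfrac\gamma2|z_k|_* .$$
Since $1+\gamma/2\ge e^{2h}$ and $1-\gamma/2\le e^{-2h}$, parts (a) and (b) follow.

Apply them to one trajectory and the zero trajectory. Time splits into two intervals, either of which may be empty. On the first, $|u_k|_*$ shrinks by a factor of at least $e^{2h}$ per step. On the second, it grows by at least that factor. Since $\ell(\|u\|)\le8\min\{|u|_*,1/|u|_*\}$, summing geometric series gives $\sum_k\ell(\|u_k\|)\le C/\gamma$.

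For (c), take $a_k=\gamma\eta\,\ell(\max\{\|u_k\|,\|u'_k\|\})$. This is at most $\gamma\eta\,(\ell(\|u_k\|)+\ell(\|u_k'\|))$. ∎

### A.3 Proof of Lemma 2

(a) The first inequality follows from $\sum_{d\in\mathbb Z}(1+|d|)^{-3/2}<5$. By Cauchy–Schwarz, the same bound gives
$$\Big\|\sum_pP_qx_p\Big\|^2\le5\sum_p(1+|p-q|)^{3/2}\|P_qx_p\|^2 .$$
Summing over $q$ proves the second.

(b) For $d\ge0$,
$$\|A^lP_{p-d}\|\le e^{phl}e^{-dhl},\qquad\|A^{-l}P_{p+1+d}\|\le e^{-phl}e^{-dhl}.$$
On these blocks $\Lambda_p$ is a scalar of size at most $(2+d)^{3/4}$. Since $dh\le1$,
$$(2+d)^{3/4}e^{-dhl}\le2+e\,d^{3/4}e^{-dh(l+1)}\le C\kappa_l .$$
All the operators are block diagonal, so (b) follows.

(c) The terms with $h(|j-m|+1)\ge1$ have $\kappa_{|j-m|}\le2$ and contribute at most $C\eta$. The others contribute at most $4\gamma\eta\sum_{l+1<1/h}\kappa_l\le20\gamma\eta/h=120\eta$. ∎

## B. Proofs of Lemmas 3–5 (Invariant graphs and band decomposition)

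### B.1 Proof of Lemma 3

Recall that $g$ is bounded and $\|A^{-l}P_{>0}\|\le(1+\gamma)^{-l}$. By variation of constants, $u_0\in W_p$ if and only if
$$P_{>p}u_0=-\sum_{j\ge0}A^{-1-j}P_{>p}g(u_j).\tag{11}$$
Indeed, (11) gives $P_{>p}u_k=-\sum_{j\ge k}A^{k-1-j}P_{>p}g(u_j)$, which is bounded. Conversely, boundedness gives $A^{-k}P_{>p}u_k\to0$, which is (11).

Fix $P_{\le p}u_0$. The right side of (11) is a bounded continuous function of $P_{>p}u_0$. Brouwer's theorem gives a solution, so $\pi_p(u)$ exists. Uniqueness will follow from (3).

Let $z_k$ be the difference of two trajectories in $W_p$. Then
$$z_k=A^kP_{\le p}z_0+\sum_{j<k}A^{k-1-j}P_{\le p}\Delta_j-\sum_{j\ge k}A^{k-1-j}P_{>p}\Delta_j.\tag{12}$$
Put $\zeta_k=e^{-phk}\|z_k\|$. This sequence is bounded because $\Delta_j$ is bounded; for $p=0$ we use $\|AP_0\|\le1-\gamma$ here. Thus $S=\sum_ja_j\zeta_j$ is finite.

Let $b_k=e^{-phk}\|A^kP_{\le p}z_0\|$. By (12) and Lemma 2(b), $\zeta_k\le b_k+S$. Since $\sum a_k\le1/2$, we get $S\le2\sum a_kb_k$. Lemma 2(b) also gives $b_k\le C\kappa_k\|\Lambda_p^{-1}P_{\le p}z_0\|$. By (12) at $k=0$ and Lemma 2(c),
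$$\|P_{>p}z_0\|\le S\le C\eta\|\Lambda_p^{-1}P_{\le p}z_0\|.$$
It follows that $\zeta_k\le b_k+S\le2\|P_{\le p}z_0\|$. Using (12) at $k=0$ once more,
$$\|\Lambda_pP_{>p}z_0\|\le C\sum_j\kappa_{j+1}a_j\zeta_j\le C\eta\|P_{\le p}z_0\|.\qquad∎$$

### B.2 Proof of Lemma 4

Write $d_i=d_i^p$ and $m=p-1$, and apply Lemma 1(c) to the trajectories $u^p$ and $u^{p-1}$. Since $P_{\le m}d_0=0$, for $i\le k$ we have
$$d_i=A^{i-k}P_{>m}d_k+\sum_{j<i}A^{i-1-j}P_{\le m}\Delta_j-\sum_{j=i}^{k-1}A^{i-1-j}P_{>m}\Delta_j .$$
Thus $\zeta_i=e^{-mhi}\|d_i\|$ satisfies $\zeta_i\le\zeta_k+C\eta\max_{j\le k}\zeta_j$. Hence $\zeta_i\le2\zeta_k$, which is the first part of (5).

Now take $i=k$. Since $\|\Lambda_px\|\le2\|\Lambda_mx\|$ for all $x$, Lemma 2 gives
$$\|\Lambda_pP_{\le m}d_k\|\le Ce^{mhk}\sum_{j<k}\kappa_{k-1-j}a_j\zeta_j\le C\eta\|d_k\|.$$
Both $u_k^p$ and $u_k^{p-1}$ lie in $W_p$, so (3) gives $\|\Lambda_pP_{>p}d_k\|\le C\eta\|d_k\|$. As $\Lambda_p\succeq I$, these two bounds imply $\|d_k\|\le2\|P_pd_k\|$ and
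$$\|\Lambda_p(I-P_p)d^p_k\|\le C\eta\|P_pd^p_k\|.$$

The vector in (6) is $\sum_{q=1}^p(I-P_q)d_k^q$, so (6) follows from Lemma 2(a). The last two claims follow from (6) and the orthogonality of the vectors $P_qd_k^q$, taking $p=N$ for the second. ∎

### B.3 Proof of Lemma 5

By (4), $\|w_j\|\le\sqrt2$, so $E_j=Dg(w_j)$ is defined. Also by (4),
$$\sum_je^{hj}\|E_j\|\le C\eta,\qquad\sum_je^{hj}\|E_j(s)-E_j(s')\|\le C\eta\|s-s'\|.\tag{13}$$
Consider bounded sequences of matrices $Q_k=P_pQ_k$, with the supremum norm. Put $F_j=(P_p+Q_{j+1})E_j$, so that $F_j=P_pF_j$, and define
$$(\mathcal TQ)_k=\sum_{j\ge k}A^{k-1-j}F_jA^{j-k}P_{\le p}-\sum_{j<k}A^{k-1-j}F_jA^{j-k}P_{>p}.$$
A term of the first sum has norm at most
$$e^{-(p-1)h(j-k+1)}e^{ph(j-k)}\|F_j\|\le e^{hj}\|F_j\|.$$
A term of the second sum has norm at most $\|F_j\|$.

By (13), $\mathcal T$ is an affine contraction with constant $C\eta$, and $\|\mathcal T0\|\le C\eta$. Its fixed point therefore satisfies $\|Q\|\le C\eta$. Subtracting the equations for $s$ and $s'$ gives
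$$\|Q(s)-Q(s')\|\le C\eta\|Q(s)-Q(s')\|+C\eta\|s-s'\|,$$
so $Q$ is $C\eta$-Lipschitz in $s$.

The fixed-point equation gives $AQ_k-Q_{k+1}A=F_k$ and $Q_0P_{>p}=0$. Hence $R_k=P_p+Q_k$ has all the stated properties. ∎

## C. Proof of Theorem 1 (The change of variables)

### C.1 The Lipschitz bound

Let $\psi(u)=\sum_{p\ge1}P_p\pi_{p-1}(u)$, so that $\psi(0)=0$. By (3) and Lemma 2(a),
$$\|\psi(u)-\psi(u')\|^2\le C\eta^2\sum_{p\ge1}\|\Lambda_{p-1}^{-1}(u-u')\|^2\le C\eta^2\|u-u'\|^2 .$$
The matrix $T(s)=\sum_pT_p(s)$ is block diagonal. By Lemma 5 it is $C\eta$-Lipschitz in $s$, and $\|T(s)-P_{>0}\|\le C\eta$. Now
$$\Psi(u)-u=(T(s)-P_{>0})(P_{>0}u-\psi(u))-\psi(u).$$
Hence $\mathrm{Lip}(\Psi-\mathrm{id})\le C\eta$ on $\bar B_1$. In particular $\|\Psi(u)-u\|\le C\eta\|u\|$, so $\Phi$ is well defined.

Next, $\Phi-\Psi=\chi\,\Psi/\|\Psi\|$, where $\chi(u)=\|u\|-\|\Psi(u)\|$ satisfies $|\chi(u)|\le C\eta\|u\|$. Consider the identity
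$$\|u\|-\|u'\|=\Big\langle u-u',\frac{u+u'}{\|u\|+\|u'\|}\Big\rangle .$$
Replacing $u,u'$ by $\Psi(u),\Psi(u')$ changes the first argument by at most $C\eta\|u-u'\|$ and the second by at most $C\eta$. So $\chi$ is $C\eta$-Lipschitz. For nonzero $u,u'$, the unit vectors along $\Psi(u)$ and $\Psi(u')$ differ by at most $C\|u-u'\|/\|u\|$. Together these bounds give $\mathrm{Lip}(\Phi-\mathrm{id})\le C\eta$. In particular, $\Phi$ is injective.

For surjectivity, let $v\in\bar B_1$, and let $\hat u$ denote the projection of $u$ onto $\bar B_1$. The contraction $u\mapsto v+\hat u-\Phi(\hat u)$ has a fixed point $u$. If $\|u\|>1$, then $v=\Phi(\hat u)+(\|u\|-1)\hat u$ with $\langle\Phi(\hat u),\hat u\rangle>0$, which forces $\|v\|>1$. So $u\in\bar B_1$ and $\Phi(u)=v$.

### C.2 The trajectory estimate

We prove (8), for both $\Psi$ and $\Phi$, at every time $k$ with $\|u_k\|\le6$. This covers $k\le K_{\rm exit}$, since $\|G(u)\|\le3\|u\|$. By Lemma 4 and (4),
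$$Y_k\le C(\|u_0\|+\|u_k\|)\le C.\tag{14}$$

Fix $p\ge1$ and write $d_j=d_j^p$. For every $q$ we have $P_0(u_0^q-w_0)=0$. Lemmas 1(a) and 4 therefore give
$$\|u_j^q-w_j\|\le2\sqrt2\,e^{-2h(k-j)}Y_k\qquad(j\le k).$$
Write $d_{j+1}=(A+Dg(w_j))d_j+\nu_j$. By (2), (5) and (14),
$$\|\nu_j\|\le C\gamma\eta\,e^{-(p+1)h(k-j)}\|d_k\|.$$
Lemma 5 gives $R_{j+1}d_{j+1}=AR_jd_j+R_{j+1}\nu_j$. Moreover $R_0d_0=T_p\xi_p$, because $P_{\le p-1}d_0=0$, $P_pd_0=\xi_p$ and $R_0P_{>p}=0$. Since $\|A^lP_p\|\le e^{phl}$,
$$\|R_kd_k-A^kT_p\xi_p\|\le C\gamma\eta\|d_k\|\sum_{j<k}e^{-h(k-j)}\le C\eta\|d_k\|.$$
Using $\|R_k-P_p\|\le C\eta$ and (5), we obtain
$$\|P_pd_k^p-A^kT_p\xi_p\|\le C\eta\|P_pd_k^p\|.$$
These errors lie in mutually orthogonal bands. Summing their squares and using (6) with $p=N$ gives
$$\Big\|u_k-w_k-A^k\sum_pT_p\xi_p\Big\|\le C\eta Y_k .$$

For the stable part, (3) and (4) give $\|P_{>0}w_k\|\le C\eta\|s\|$. Also,
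$$\|P_0w_k-A^ks\|\le\sum_j2\gamma\eta\|w_j\|\le C\eta\|s\|.$$
Combining these bounds with (14),
$$\|u_k-A^k\Psi(u_0)\|\le C\eta(\|u_0\|+\|u_k\|).\tag{15}$$
Finally, $\Phi(u_0)=\sigma\Psi(u_0)$ for a scalar $\sigma$ with $|\sigma-1|\le C\eta$. So (15) also holds for $\Phi$. ∎

## D. Proof of Theorem 2 (Exit time of exact trajectories)

Let $v_k=A^k\Phi(u_0)$, and put
$$r_k=u_k-v_k,\qquad D_k=\|v_k-v_0\|,\qquad\tau_k=\min\{1,\gamma k\}.$$
Let $K_-$ and $K_+$ be the smaller and the larger of $K_{\rm exit}(u_0)$ and $K_{\rm quad}(v_0)$. We may assume $K_-<\infty$.

### D.1 Neither trajectory returns

We show that $\|u_k\|^2$ is convex in $k$. This is a form of the sequential monotonicity found in [2].

Let $t_k=u_{k+1}-u_k=(A-I)u_k+g(u_k)$. Then $\|t_k\|\ge\gamma\|u_k\|/2\ge\gamma\|u_{k+1}\|/6$. Also $t_{k+1}=At_k+\Delta_k$, where $\Delta_k=g(u_{k+1})-g(u_k)$ has norm at most $2\gamma\eta\|t_k\|$. Since $A$ is symmetric and $A\succeq0$,
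$$\begin{aligned}\|u_{k+2}\|^2-2\|u_{k+1}\|^2+\|u_k\|^2&=\|t_{k+1}+t_k\|^2-2\langle g(u_{k+1}),t_k\rangle+2\langle u_{k+1},\Delta_k\rangle\\&\ge\big((1-2\eta)^2-48\eta\big)\|t_k\|^2\ge0 .\end{aligned}$$
The same holds for $v_k$. Each trajectory starts in $\bar B_1$, so it stays outside $\bar B_1$ from its exit time on.

### D.2 Comparison of squared norms

For $k<K_+$ we have
$$\|u_k\|\le2,\qquad\|r_k\|\le C\eta.\tag{16}$$
If $k<K_{\rm exit}(u_0)$, this follows from (8). If $k<K_{\rm quad}(v_0)$, use induction. The bound $\|u_{k-1}\|\le2$ gives $\|u_k\|\le6$. Appendix C.2 then gives $\|r_k\|\le C\eta$, and so $\|u_k\|\le1+C\eta\le2$.

A trajectory that grazes the sphere requires a finer bound. We claim that
$$\big|\|u_k\|^2-\|v_k\|^2\big|\le C\eta(D_k+\tau_k+\eta)\qquad(1\le k<K_+).\tag{17}$$
For $j<k$ we have $r_{j+1}=Ar_j+g(u_j)$ and $\|g(u_j)\|\le4\gamma\eta$. Summing forward on the stable subspace and backward on the unstable subspace,
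$$\|P_0r_k-A^kP_0r_0\|\le4\eta\tau_k,\qquad\|P_{>0}r_0-A^{-k}P_{>0}r_k\|\le4\eta\tau_k .$$
So, up to an error $C\eta\tau_k$, the difference $\langle v_k,r_k\rangle-\langle v_0,r_0\rangle$ equals
$$\big\langle(A^k+I)P_0(v_k-v_0),r_0\big\rangle+\big\langle(I+A^{-k})P_{>0}(v_k-v_0),r_k\big\rangle .$$
This has modulus at most $C\eta D_k$. Since $\|u_0\|=\|v_0\|$,
$$\|u_k\|^2-\|v_k\|^2=2\langle v_k,r_k\rangle-2\langle v_0,r_0\rangle+\|r_k\|^2-\|r_0\|^2,$$
and (17) follows.

### D.3 Growth of the quadratic trajectory

Let $k,m\ge1$. Every eigenvalue $\mu$ of $A$ satisfies
$$\mu^k(\mu^m-1)\ge m\mu^k(\mu-1)\ge\frac{m\gamma}{\tau_k}(\mu^k-1).$$
The first inequality is Bernoulli's. For the second, note that $\gamma/\tau_k=\max\{\gamma,1/k\}$. If $\mu<1$, use $1-\mu^k\ge k\mu^k(1-\mu)$. If $\mu\ge1+\gamma$, use $\mu^k-1\le\mu^k(\mu-1)\min\{k,1/\gamma\}$.

Multiply by $\mu^k$ times the squared eigencoordinate of $v_0$, and sum. This gives $\langle v_k,v_{k+m}-v_k\rangle\ge\frac{m\gamma}{\tau_k}\langle v_k,v_k-v_0\rangle$, or equivalently
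$$\|v_{k+m}\|^2-\|v_k\|^2\ge\frac{m\gamma}{\tau_k}\big(\|v_k\|^2-\|v_0\|^2+D_k^2\big)+\|v_{k+m}-v_k\|^2.\tag{18}$$

Also, $1-(1+\gamma)^{-k}\ge\gamma k/(1+\gamma k)\ge\tau_k/2$. Hence $|\mu^k-1|\ge\mu^k\tau_k/2$ for every eigenvalue, and
$$D_k\ge\tau_k\|v_k\|/2.\tag{19}$$
Both (18) and (19) hold for every orbit of $A$.

### D.4 Conclusion of the proof

Let $b\ge1$ be an absolute constant to be chosen, and assume $b\eta\le1$. Put
$$m=\lceil b\eta/\gamma\rceil,\qquad k=\max\{K_-,m\},\qquad l=k+m .$$
Suppose for contradiction that $l<K_+$. Write $D=D_k$ and $X=\|v_l-v_k\|$.

By Appendix D.1, one of $\|u_k\|,\|v_k\|$ exceeds $1$, and one of $\|u_l\|,\|v_l\|$ is at most $1$. By (16), $\|v_k\|\ge1/2$. So (19) gives
$$D\ge\tau_k/4\ge b\eta/4 .$$
Moreover $D_l\le D+X$, $\tau_l\le2\tau_k\le8D$ and $\eta\le4D$. Thus (17) provides an absolute constant $C_1$, independent of $b$, such that
$$\|v_k\|^2\ge1-C_1\eta D,\qquad\|v_l\|^2\le1+C_1\eta(D+X).$$
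Since $C_1\eta X\le X^2+C_1^2\eta^2/4\le X^2+C_1^2\eta D$, we get
$$\|v_l\|^2-\|v_k\|^2\le(2C_1+C_1^2)\eta D+X^2 .$$

On the other hand, if $b\ge8C_1$, then $\|v_k\|^2-\|v_0\|^2+D^2\ge D^2-C_1\eta D\ge D^2/2$. By (18),
$$\|v_l\|^2-\|v_k\|^2\ge\frac{b\eta}{\tau_k}\cdot\frac{D^2}2+X^2\ge\frac b8\eta D+X^2 .$$
Choosing $b>8(2C_1+C_1^2)$ makes the two bounds contradictory.

Therefore $K_+\le l\le K_-+2m-1$, where we used $K_-\ge1$. Finally $2m-1\le\lceil2b\eta/\gamma\rceil$ and $\eta/\gamma=M\epsilon/(\alpha\beta^2)$. So any $C_0\ge2b$ works. ∎

## E. Proof of Theorem 3 (Random initialization)

We use the following case of Anderson's inequality [16]. *If $x$ is uniform on a Euclidean ball centered at the origin, and $S$ is convex and symmetric about the origin, then $\mathbb P(x\in S+z)\le\mathbb P(x\in S)$ for every vector $z$.*

Write $y_p=P_py$ and $\Psi_p=P_p\Psi(\bar u+y)$. By (7), $\Psi_p=T_p(y_p-z_p)$, where $T_p$ and $z_p$ depend only on $y_0,\dots,y_{p-1}$. For $p=0$ we take $T_0=P_0$ and $z_0=-P_0\bar u$. On the range of $P_p$, all singular values of $T_p$ are at least $\vartheta=1-C\eta$.

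Fix $k$, and for $-1\le q\le N$ define
$$Z_q=\sum_{p\le q}\|A^k\Psi_p\|^2+\vartheta^2\sum_{p>q}\|A^ky_p\|^2 .$$
For $q\ge0$, condition on all blocks of $y$ except $y_q$. Then $y_q$ is uniform on a centered ball in the range of $P_q$, and only the $q$th terms of $Z_q$ and $Z_{q-1}$ are random. For $t\ge0$, the conditional probabilities satisfy
$$\mathbb P(\|A^kT_q(y_q-z_q)\|\le t)\le\mathbb P(\|A^kT_qy_q\|\le t)\le\mathbb P(\vartheta\|A^ky_q\|\le t).$$
The first step is Anderson's inequality. For the second, rotation invariance shows that the law of $\|A^kT_qy_q\|$ depends only on the singular values of $A^kT_q$. Each of these is at least $\vartheta$ times the corresponding singular value of $A^kP_q$.

Hence $\mathbb P(Z_q\le t)\le\mathbb P(Z_{q-1}\le t)$ for all $t$. By (15), the event $K_{\rm exit}>k$ implies $Z_N\le(1+C\eta)^2$. Iterating down to $Z_{-1}=\vartheta^2\|A^ky\|^2$ gives
$$\mathbb P(K_{\rm exit}(\bar u+y)>k)\le\mathbb P(\|A^ky\|\le1+C\eta).\tag{20}$$

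Suppose $K_{\rm quad}(y)\le k$. Then $k\ge1$ and $\|A^ky\|>1$, while $\|y\|\le1/2$. By (18), for $C_0$ large enough,
$$\|A^{k+J}y\|^2\ge1+\tfrac34J\gamma\ge1+\tfrac34C_0\eta>(1+C\eta)^2 .$$
So (20), applied at time $k+J$, proves (9).

For (10), let $\omega_j$ be the volume of the unit ball in $\mathbb R^j$, with $\omega_0=1$. The $m$ chosen eigencoordinates of $y$ have joint density at most $\omega_{n-m}/(\omega_n\rho^m)$. On the event $\|A^ky\|\le2$, they lie in an ellipsoid of volume $2^m\omega_m\prod_i(1+\alpha|\lambda_i|)^{-k}$.

The unit ball of $\mathbb R^n$ contains the product of an $m$-dimensional ball of radius $\sqrt{m/n}$ and an $(n-m)$-dimensional ball of radius $\sqrt{1-m/n}$. Comparing volumes gives $\omega_m\omega_{n-m}/\omega_n\le(en/m)^{m/2}$. Since $2\sqrt e<4$, (20) yields (10). ∎
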